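# When Bayesian Logic Programs Translate into Pure Stochastic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian logic programs (BLPs) and stochastic logic programs (SLPs) are two ways of attaching probabilities to definite clauses. Puech and Muggleton translated BLPs into SLPs *extended with combining functions*, for queries that have no evidence and whose network is a tree.

This paper determines when these restrictions can be removed. We consider range-restricted BLPs with finite value domains and effective combining rules. We ask for a single pure SLP that, after normalisation, answers exactly every query with a finite acyclic network, with any evidence. The same SLP must work for every database of function-free facts with positive priors. We prove that it exists if and only if the outcomes of positive probability are semi-decidable and preserved by homomorphisms. Every such BLP with positive combined tables qualifies, even when its networks cannot be computed.

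The SLP obtained is recursive, unnormalised and uses functors, and no efficiency is claimed for it. We show that functors and the normalising step are unavoidable in general, and that complete SLPs with rational labels do not suffice.

## 1 Introduction

A BLP [Kersting and De Raedt, 2001] describes a Bayesian network whose nodes are ground atoms. An SLP [Muggleton, 1996; Cussens, 2001] assigns weights to refutations. The two were compared in [Puech and Muggleton, 2003]. The main theorem there translates a BLP into an *extended* SLP, which has added combining functions and a modified semantics. The theorem allows no evidence, and it requires *safe* queries, in whose network no atom is reached twice. A second translation in that paper accepts evidence, but needs a finite Herbrand model or an external stage that builds a clause for each query.

Muggleton and Chen [2008] revisited these translations. For general BLPs their target is still the extended SLP. Other work encodes one finite network at a time, in an SLP [Cussens, 2001] or in linear logic [Acclavio and Maieli, 2026], or uses a target language that already has a possible-worlds semantics [Fierens, 2009]. To our knowledge, no earlier result says which BLPs have an equivalent pure SLP.

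### 1.1 Motivations

The rules of a BLP are meant to be reused with different databases of facts, and a translation should keep this property. Two questions follow.

- Can the rules be translated once into a pure SLP that is correct for all databases, for unsafe queries and with evidence?
- If this is not always possible, what exactly prevents it?

Definite programs are Turing complete, so one might try to build the network with a meta-interpreter. There are two obstacles. A definite program cannot tell that it has seen all the facts of a database, or that two of its constants differ. Moreover, when functors are present, no algorithm can tell in general that it has found all the parents of an atom. Yet a combining rule such as noisy-or depends on all the parents, each counted once.

We show that these obstacles affect only which outcomes have probability zero. Once that is settled, normalisation lets an SLP reproduce all the probabilities exactly. The proof writes the *logarithm* of each probability as a difference of two series with non-negative terms. After exponentiation, the negative parts are absorbed in the normalising constant.

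Several ingredients are classical: Horn clause computability [Tärnlund, 1977], inclusion–exclusion between homomorphisms and embeddings [Lovász, 1967], and the convergence factors used in interpolation by entire functions. In related work, Buchman and Poole [2016] replace negation by negative probabilities, using an additive parametrisation of rules. Our labels remain positive. Icard [2020] studies the effect of conditioning on the expressive power of probabilistic grammars and machines.

### 1.2 Outline

Section 2 fixes the two formalisms and the notion of translation. Section 3 constructs the translation and proves the criterion (Theorem 1). The criterion is then applied to three families of effective BLPs:

- those with positive combined tables, over all databases;
- noisy-or and noisy-max programs in which every clause may fail, over databases that list inequalities;
- programs used without a database, for which semi-decidability is the only condition.

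Section 4 shows that several natural strengthenings are false (Theorem 2).

## 2 Background

### 2.1 Stochastic Logic Programs

**Syntax:** An SLP is a finite set of labelled clauses $p:C$, where $0<p\le1$ and $C$ is a range-restricted definite clause. All our SLPs are *pure*, meaning that every clause has a label. They have no negation, built-in predicates or combining functions. An SLP is *complete* if the labels in each predicate definition sum to 1. We do not require this, and neither does the standard translation of Puech and Muggleton.

**Semantics:** The weight of a refutation is the product of the labels it uses. By range restriction, the refutations of an atomic goal under a fixed selection rule correspond one to one to the finite ground proof trees of its instances. The weight $W_S(A)\in[0,\infty]$ of a ground atom $A$ is the total weight of its proof trees.

If the ground instances of a goal have total weight $Z\in(0,\infty)$, each instance $A$ receives probability $W_S(A)/Z$. This is the usual distribution over yield atoms [Cussens, 2001].

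### 2.2 Bayesian Logic Programs

**Syntax:** A BLP $B$ is a finite set of range-restricted clauses $A\mid A_1,\dots,A_n$, each with a conditional probability table. Every predicate has a finite domain of values and a combining rule. Functors and recursion are allowed.

Finitely many predicates are declared *extensional* and occur in no head of $B$. We also reserve an infinite stock of *database constants*, which occur in neither $B$ nor its translation. A *database* consists of:

- a finite set $\Delta$ of database constants;
- a finite set $F$ of facts, which are extensional atoms whose arguments belong to $\Delta$ or are constants of $B$.

A *table assignment* $\theta$ gives each $a\in F$ a prior $(\theta_{a,u})_u$ over its domain. The entries are arbitrary positive reals with sum 1. Ordinary logical facts are those with a one-element domain.

The program $B$ may also have finitely many *free rows*, which are tuples of positive real parameters with sum 1. Each is stored in every database as the prior of an argument-free fact that occurs in no clause.

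**Definition (effective BLP):** $B$ is *effective* if an algorithm maps each finite non-empty set of its ground clauses with a common head to their combined table. The entries of this table are polynomials in the free rows, with non-negative computable coefficients. The table must be a conditional distribution for all values of the free rows, and must not depend on the names of database constants.

We assume effectiveness throughout. It covers two main cases.

- The tables are computable and the combining rules are arbitrary computable ones. No free rows are needed.
- The tables are arbitrary real tables, combined by noisy-or, noisy-max or averaging. The non-zero entries of each row form a free row.

**Semantics:** An *input* $I=(\Delta,F,Q)$ is a database together with a non-empty list $Q$ of distinct ground atoms over $\Delta$ and the symbols of $B$. The list contains both the query and the evidence atoms.

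A ground clause of $B\cup F$ is *active* if its body lies in the least Herbrand model. Let $N(I)$ be the least set that contains every active clause whose head is in $Q$ or in the body of a member. We call $I$ *proper* if $N(I)$ is finite and its graph of arcs from body atoms to heads is acyclic. This is the usual well-definedness condition, imposed only on the ancestors of $Q$.

Let $I$ be proper. If $Q$ lies in the least Herbrand model, then $N(I)$ and the combined tables form a Bayesian network. We write $P_{I,\theta}(v)$ for the probability that $Q$ takes the list of values $v$. Otherwise we put $P_{I,\theta}(v)=0$.

We call $v$ *possible* for $I$ if $P_{I,\theta}(v)>0$. This does not depend on $\theta$, because $P_{I,\theta}(v)$ is a polynomial in $\theta$ with non-negative coefficients.

### 2.3 Formulation of the problem

Facts are translated as in [Puech and Muggleton, 2003]. Write $a(u)$ for the atom $a$ with the value $u$ as an extra argument. The program $D(I,\theta)$ consists of the clauses
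$$\theta_{a,u}:a(u)\quad(a\in F,\ u\text{ a value of }a),\qquad\qquad 1:const(c)\quad(c\in\Delta).$$

A *homomorphism* $h:J\to I$ is a map $\Delta_J\to\Delta_I$ that, with all other symbols fixed, sends $F_J$ into $F_I$ and $Q_J$ to $Q_I$. Their number is $\hom(J,I)$. A table assignment $\theta$ for $I$ induces one for $J$, namely $\theta^h_{a,u}=\theta_{h(a),u}$. A *class* is a decidable set of inputs closed under isomorphism. The main example is the class of all inputs.

**Definition (translation):** An SLP $S$ *translates* $B$ on a class $\mathcal K$ if, for every proper $I\in\mathcal K$ and every $\theta$, there is a number $M=M(I,\theta)\in(0,\infty)$ such that
$$W_{S\cup D(I,\theta)}\big(ask(Q,v)\big)=M\cdot P_{I,\theta}(v)\qquad\text{for all lists of values }v,$$
and no other instance of $ask(Q,V)$ has a refutation. Here the atoms of $Q$ are read as terms.

The factor $M$ cancels on normalisation. So the goal
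$$ask([Q_1,Q_2,\dots,Q_l],[V,e_2,\dots,e_l])$$
yields the conditional distribution of $Q_1$ given $Q_2=e_2,\dots,Q_l=e_l$, whenever that distribution is defined.

**Definition (definite support):** $B$ has *definite support* on $\mathcal K$ if both of the following hold.

- **(a)** Some algorithm, given a proper $I\in\mathcal K$ and $v$, halts exactly when $v$ is possible for $I$. Its behaviour on other inputs is arbitrary.
- **(b)** If $J,I\in\mathcal K$ are proper and $\hom(J,I)>0$, then every $v$ possible for $J$ is possible for $I$.

A translation cannot in general recognise improper inputs. The following lemma will keep them from doing harm.

**Lemma 1:** If $h:J\to I$ is a homomorphism and $I$ is proper, then $J$ is proper.

*Proof.* The map $h$ sends proofs to proofs, so it sends $N(J)$ into $N(I)$. It changes only database constants, and $\Delta_J$ is finite. Each ground clause therefore has finitely many preimages, and $N(J)$ is finite. A cycle in $N(J)$ would give a closed walk of positive length in $N(I)$. ∎

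## 3 From BLPs to SLPs

We first describe a family of functions that SLPs compute exactly (3.1). We then show that differences of these functions can be prescribed input by input (3.2). The translation (3.3) and its applications (3.4) follow.

### 3.1 Series

The *shape* of an input is obtained from $Q$ by replacing the successive occurrences of database constants by distinct variables $x_1,\dots,x_m$. Homomorphisms preserve shapes.

**Definition (series):** Fix a shape. A *pattern* consists of further variables $y_1,\dots,y_k$ and a finite list of factors. A factor is either an equation between variables, or an extensional atom $a(u)$ in which the arguments of $a$ are variables or constants of $B$.

To evaluate a pattern at $(I,\theta)$, bind the $x_i$ as in $Q$ and sum the product of the factors over all $(y_1,\dots,y_k)\in\Delta^k$. An equation has value 1 if it holds and 0 otherwise. An atom $a(u)$ has value $\theta_{a,u}$ if $a\in F$ and 0 otherwise.

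A *series* is a sum of patterns with non-negative computable coefficients, enumerated by an algorithm. It takes values in $[0,\infty]$.

A product of patterns is a pattern, after renaming the $y$ variables apart. Hence series are effectively closed under enumerated sums, products and $A\mapsto e^A=\sum_jA^j/j!$. We need two examples.

First, the *size* $|I|=1+|\Delta|+|F|$ is a series. The pattern with one variable $y$ and no factors counts $\Delta$. To count $F$, sum $a(u)$ over all extensional predicates, all values $u$, and all ways of filling each argument with a constant of $B$ or a new variable.

Second, let $J$ be an input of the given shape. Let $g$ be an enumerated power series in the table entries of $J$, with non-negative computable coefficients. Then
$$(I,\theta)\ \longmapsto\ \sum_{h:J\to I}g(\theta^h)\tag{1}$$
is a series. Take a variable $y_c$ for each $c\in\Delta_J$, and equate each $x_i$ with the variable of the corresponding constant of $Q_J$. For each $a\in F_J$, multiply by $\sum_ua(u)$, which is 1 if the image of $a$ is a fact and 0 otherwise. Finally, replace each table entry in $g$ by its atom. The sum (1) remains a series when restricted by equations $h(c)=h(d)$.

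**Lemma 2:** Let $f_{\sigma,v}$ be series, given uniformly in the shape $\sigma$ and the list of values $v$. There is an SLP $S$ with labels in $\{\frac12,1\}$ such that, for every input $I$ of any shape $\sigma$ and every $\theta$,
$$W_{S\cup D(I,\theta)}\big(ask(Q,v)\big)=f_{\sigma,v}(I,\theta).$$
No other instance of $ask(Q,V)$ has a refutation.

*Proof.* A non-negative computable real is the limit of a computable non-decreasing sequence of non-negative dyadic rationals. It is thus an enumerated sum of numbers $2^{-j}$ with $j\ge0$. So there is a partial computable map $(\sigma,v,n)\mapsto(j,k,\varphi)$, where $\varphi$ is a pattern with $k$ summed variables, such that $f_{\sigma,v}$ is the sum over $n$ of the terms $2^{-j}\varphi$. Leave the map undefined on malformed arguments.

Define a predicate `run` that encodes its arguments, simulates a deterministic machine for this map with one clause per transition, and decodes the result. Each true ground atom of `run` has exactly one proof tree. Now take:

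```
1   : ask(Q,V) :- split(Q,Sh,Cs), nat(N), run(Sh,V,N,J,K,Phi),
                  halves(J), pick(K,Ys), append(Cs,Ys,Env),
                  test(Phi,Env).
1   : halves(0).
1/2 : halves(s(J)) :- halves(J).
1   : pick(0,[]).
1   : pick(s(K),[Y|Ys]) :- const(Y), pick(K,Ys).
```

The other predicates are structural recursions with label 1.

- `nat` generates each numeral once, and `append` is concatenation.
- `split` returns the shape of `Q` and the list of occurrences of database constants. It recognises these with `const` and has one clause for each other symbol, so its proof is unique.
- `test` goes through the factors of `Phi` and looks up their variables in `Env`. It checks equations by unification and calls the atoms $a(u)$ in $D(I,\theta)$.

To make a clause range-restricted, add `term(X)` to its body for each head variable missing there. Here `term` has the clause `term(X) :- const(X)` and one clause per functor or constant of $S$, all with label 1. It proves each ground term exactly once.

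For fixed `N` and `Ys` there is at most one proof tree of $ask(Q,v)$. Its weight is $2^{-j}$ times the product of the factors of $\varphi$. Summing over `Ys` and `N` gives the claim. ∎

### 3.2 Interpolation

Fix a class $\mathcal K$ and a shape. Let $\mathcal R$ be a computable list with one representative of each isomorphism type of inputs of this shape in $\mathcal K$. Only finitely many members of $\mathcal R$ have a given size. Put
$$\Lambda(\theta)=1+\log(1/\theta_{\min}),$$
where $\theta_{\min}$ is the least entry of $\theta$, or 1 if there is none. Note that $\Lambda(\theta^h)\le\Lambda(\theta)$.

**Definition (update):** An *update* is a tuple $(J,\varepsilon,g,b)$, where $J\in\mathcal R$, $\varepsilon=\pm1$, $g$ is a power series as in (1), and $b$ is a positive integer with $g(\theta)\le b\Lambda(\theta)$ for every table assignment $\theta$ of $J$.

**Lemma 3:** Suppose an algorithm enumerates updates, and each proper $J$ occurs in only finitely many. From this algorithm one can construct series $A^+$ and $A^-$ with the following property. For every proper $I\in\mathcal K$ of the given shape and every $\theta$, both series are finite, and
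$$A^+(I,\theta)-A^-(I,\theta)=\frac1{|\mathrm{Aut}\,J|}\sum_{h:J\cong I}\ \sum_{(J,\varepsilon,g,b)}\varepsilon\,g(\theta^h).\tag{2}$$
Here $J$ is the representative of $I$, and the inner sum runs over its updates.

*Proof.* Consider the $n$th update $(J,\varepsilon,g,b)$. Write $t=|J|$, $k=|\Delta_J|$ and $z=|I|$. Compute an integer $K\ge1$ such that
$$(1-1/t)^K\,e^{2\pi t}\,2^{k^2}\,t^k\,b\le2^{-n}.\tag{3}$$
Define
$$X(z)=\Big(\frac zt\Big)^K\sum_{j\ge0}\frac{(-1)^j\pi^{2j}(z-t)^{2j}}{(2j+1)!},$$
$$H(I,\theta)=\sum_{h:J\to I}g(\theta^h)\prod_{\{c,d\}}\big(1-[h(c)=h(d)]\big),$$
where the product runs over the two-element subsets of $\Delta_J$.

*Values.* The sum in $X$ equals $\sin(\pi(z-t))/(\pi(z-t))$. So $X(t)=1$, and $X$ vanishes at all other integers. Only injective homomorphisms contribute to $H$, and an injective homomorphism between inputs of equal size is an isomorphism. Therefore
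$$X(|I|)\,H(I,\theta)=\sum_{h:J\cong I}g(\theta^h).\tag{4}$$

Expand the powers of $z-t$ and the product in $H$, without cancelling terms. By 3.1, this writes $\varepsilon XH/|\mathrm{Aut}\,J|$ as a sum of patterns with computable coefficients and explicit signs. Put the terms with a plus sign in $A^+$, and the absolute values of the others in $A^-$. Do this for every update.

*Convergence.* The contribution of the $n$th update to $A^++A^-$ is at most
$$E_n=(z/t)^K\,e^{\pi(z+t)}\,2^{k^2}\hom(J,I)\,b\,\Lambda(\theta),$$
which is finite. Let $I$ be proper.

- If $t>z$, then $z\le t-1$ and $\hom(J,I)\le t^k$. So $E_n\le2^{-n}\Lambda(\theta)$ by (3).
- If $t\le z$ and $\hom(J,I)=0$, then $E_n=0$.
- If $t\le z$ and $\hom(J,I)>0$, then $J$ is proper by Lemma 1. There are finitely many such $J$, each with finitely many updates.

Hence $\sum_nE_n<\infty$. The terms may be rearranged freely, and (4) gives (2). ∎

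### 3.3 The Exponential Translation

Assume that $B$ has definite support on $\mathcal K$. Fix a shape $\sigma$ and a list of values $v$. The construction has a part that decides which weights are zero and a part that sets the others. Both are uniform in $\sigma$ and $v$.

**Support Part**

Run the algorithm of (a) on all pairs $(J,v)$ with $J\in\mathcal R$, in parallel. At step $n$, output at most one input $J_n$ on which it has halted, so that every such input is eventually output. Put $k_n=|\Delta_{J_n}|$ and
$$U_v(I)=\sum_n\frac{2^{-n}}{k_n!}\hom(J_n,I),$$
omitting steps without output. This is a series by (1), and it depends only on the isomorphism type of $I$. Its $n$th term is at most $2^{-n}e^{|\Delta_I|}$. So $U_v(I)$ is a finite real, computable from $I$.

For proper $I\in\mathcal K$ we have
$$U_v(I)>0\iff v\text{ is possible for }I.\tag{5}$$
Indeed, if $v$ is possible, the representative of $I$ is output. Conversely, suppose $\hom(J_n,I)>0$. Then $J_n$ is proper by Lemma 1. So $v$ is possible for $J_n$ by (a), and for $I$ by (b).

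**Numerical Part**

For $J\in\mathcal R$, define $N_s(J)$ like $N(J)$, but using only ground clauses whose bodies are derived within $s$ rounds of the immediate consequence operator. By range restriction these sets are finite and computable. They increase with $s$ and have union $N(J)$. For proper $J$ the sequence is therefore eventually constant, although we may not know from which stage.

Call $N=N_s(J)$ *usable* if it is acyclic and every atom of $Q_J$ heads one of its clauses. Every body atom of $N$ also heads one of its clauses, so a usable $N$ defines a Bayesian network. The probabilities $p_N(w)$ of the values $w$ of $Q_J$ are polynomials in $\theta$ with non-negative computable coefficients. They sum to 1 for every table assignment.

If $p_N(v)\ne0$, we eventually discover a monomial of it, of some degree $d$, whose coefficient exceeds a rational $\gamma\in(0,1)$. Then
$$L_{N,v}=\sum_{i\ge1}\frac1i\Big(\sum_{w\ne v}p_N(w)\Big)^i=-\log p_N(v)$$
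is a power series with non-negative coefficients. Since $p_N(v)\ge\gamma\theta_{\min}^d$, we have $L_{N,v}\le b\Lambda$ for any integer $b\ge\max(d,\log(1/\gamma))$.

For all $J\in\mathcal R$ in parallel, issue the following updates. We list only their signs and power series.

1. If $u=U_v(J)$ is found to be positive, issue $+\log(1+1/u)$ and $-\log(1+u)$, once. These are computable constants, so a bound $b$ can be computed. Their sum is $-\log u$.
2. For each distinct usable $N$ in the sequence $N_s(J)$, issue $-L_{N,v}$ once $p_N(v)$ is found to be non-zero.
3. Once $-L_{N,v}$ has been issued and the sequence has grown beyond $N$, issue $+L_{N,v}$, once.

A proper $J$ receives finitely many updates. Lemma 3 therefore gives series $A_v^+$ and $A_v^-$.

**Definition (exponential translation):** The *exponential translation* of $B$ on $\mathcal K$ is the SLP that Lemma 2 associates with the series
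$$f_{\sigma,v}=U_v\cdot\exp\Big(A_v^++\sum_{w\ne v}A_w^-\Big).$$

**Theorem 1:** Let $B$ be an effective BLP and $\mathcal K$ a class of inputs. Some pure SLP translates $B$ on $\mathcal K$ if and only if $B$ has definite support on $\mathcal K$. In that case the exponential translation does so, using only the labels $\frac12$ and $1$.

*Proof.* Suppose $S$ translates $B$. Then $v$ is possible for a proper $I\in\mathcal K$ exactly when $ask(Q,v)$ has a proof from $S\cup D(I,\theta)$. This does not depend on the labels, and searching for such a proof gives (a). Since $S$ contains no database constant, a homomorphism $J\to I$ sends a proof for $J$ to a proof for $I$. This gives (b).

Conversely, assume definite support. Fix a proper $I\in\mathcal K$, its representative $J$, and $\theta$. By Lemma 3,
$$M=\exp\Big(\sum_wA_w^-(I,\theta)\Big)$$
is finite and positive. It does not depend on $v$, and at $(I,\theta)$ we have
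$$f_{\sigma,v}=M\cdot U_v\cdot\exp(A_v^+-A_v^-).\tag{6}$$

If $v$ is not possible for $I$, then (6) is zero by (5), as required.

If $v$ is possible, then $U_v(J)>0$, and the updates of step 1 are issued. The updates of steps 2 and 3 cancel in pairs, except for the one belonging to the final network $N(J)$. So at any table assignment $\theta'$ of $J$, the updates of $J$ sum to
$$\log P_{J,\theta'}(v)-\log U_v(J).$$
For every isomorphism $h:J\to I$ we have $P_{J,\theta^h}(v)=P_{I,\theta}(v)$. Equation (2) now gives
$$A_v^+(I,\theta)-A_v^-(I,\theta)=\log P_{I,\theta}(v)-\log U_v(I).$$
By (6), $f_{\sigma,v}(I,\theta)=M\cdot P_{I,\theta}(v)$. Lemma 2 completes the proof. ∎

**Example (noisy-or):** In simple cases the logarithm can be expanded by hand. Take the clause $alarm\mid burglary(X)$ with noisy-or. Each burglary sets off the alarm with probability $\frac12$, and nothing else does. Suppose the database has $n$ facts $burglary(c)$, true with probabilities $\theta_c$. The alarm stays silent with probability $\prod_c(1-\theta_c/2)=e^{-L}$, where
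$$L=\sum_{k\ge1}\frac1{k2^k}\sum_c\theta_c^{\,k}.$$
The inner sum is a pattern: choose a constant $c$ and prove $burglary(c,yes)$ $k$ times. An SLP can therefore give *no* the weight $n$ and *yes* the weight $n\sum_{j\ge1}L^j/j!$. These normalise to $e^{-L}$ and $1-e^{-L}$.

With priors $0.4$ and $0.2$, the weights are $2$ and $7/9$, and the probability of *no* is $0.72=0.8\times0.9$. The program never checks that two constants differ or that all have been visited.

### 3.4 Three Families of BLPs

**Corollary 1:** If $B$ is effective and all entries of its combined tables are positive, then one pure SLP translates $B$ on the class of all inputs.

*Proof.* For proper $I$, a list of values is possible exactly when all atoms of $Q$ lie in the least Herbrand model. This is semi-decidable and preserved by homomorphisms. ∎

Under noisy-max, each ground clause independently draws a value from an ordered domain, and the head takes the largest. Noisy-or is the Boolean case. The tables of such programs usually contain zeros.

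**Corollary 2:** Suppose $B$ uses noisy-max throughout, and every row of every clause table gives positive probability to the least value. Let $neq$ be a one-valued extensional predicate. Then one pure SLP translates $B$ on the class of inputs whose $neq$ facts are exactly the atoms $neq(c,d)$ with $c\ne d$ in $\Delta$.

*Proof.* Let $N\subseteq N'$ be finite acyclic sets of ground clauses that define networks. Any assignment of positive probability in $N$ extends to one in $N'$. To see this, keep the draws of the old clauses, let each new clause with an old head draw the least value, and give the new atoms possible values in topological order.

It follows that $v$ is possible for a proper $I$ exactly when $p_N(v)\ne0$ for some usable $N=N_s(I)$. This gives (a). A homomorphism $J\to I$ within the class is injective, so it embeds $N(J)$ in $N(I)$. This gives (b). ∎

Finally, let $\mathcal K_0$ be the class of inputs with no database constants and no facts other than the free rows. This is the setting of a single self-contained BLP, whose tables may contain any zeros.

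**Corollary 3:** An effective BLP has a pure SLP translation on $\mathcal K_0$ if and only if (a) holds on $\mathcal K_0$. If some algorithm computes $N(I)$ for every proper $I\in\mathcal K_0$, there is a translation with $M=1$.

*Proof.* The only homomorphisms in $\mathcal K_0$ are identities, so (b) holds. For the second claim, the shape determines $I$, and the polynomial $P_{I,\theta}(v)$ can be computed from it. Apply Lemma 2 to this polynomial. ∎

The second claim is the ordinary meta-interpreter argument. It recovers the unnormalised identity of Puech and Muggleton, without safety or combining functions, whenever network construction terminates.

## 4 Limits of the Translation

The exponential translation uses functors, is not complete, and relies on normalisation. None of these features can be removed in general, even for safe queries without evidence.

**Theorem 2:** There are noisy-or BLPs $B_1,B_2,B_3$ with rational tables and no free rows, in which every single-atom query is safe, such that:

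1. $B_1$ has positive tables and no functors, but no translation of it on all inputs has $M=1$. Moreover, for one of its atoms $q$, no function-free SLP gives the goal $q(V)$ the correct distribution over all databases.
2. $B_2$ has positive tables, but no translation of it on $\mathcal K_0$ with rational labels is complete or has $M=1$.
3. $B_3$ has no translation on $\mathcal K_0$.

*Proof of 1.* Let $B_1$ be the clause $q\mid r(X)$ with table $(\frac12,\frac12)$, where $r$ is extensional and one-valued. With the facts $r(c_1),\dots,r(c_n)$, $n\ge1$, the value *no* has probability $2^{-n}$. Adding facts cannot decrease a weight, so $M=1$ is impossible.

Suppose a function-free $S$ gives the correct distribution for all $n\ge1$, and let $W_n$ denote its weights. Then
$$W_n(q(yes))=(2^n-1)\,W_n(q(no))\ge(2^n-1)\,W_1(q(no)),$$
and $W_1(q(no))>0$. We show that $W_n(q(yes))$ is polynomially bounded, which is a contradiction.

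The weights form the least solution in $[0,\infty]$ of the equations $W(A)=\sum p\prod_iW(A_i)$, where the sum runs over the ground clauses $p:A\leftarrow A_1,\dots,A_l$. They are invariant under permutations of $c_1,\dots,c_n$. Let $d$ bound the arities and the number of variables in a clause. For $n\ge d$, taking one unknown per orbit of ground atoms gives a finite set of unknowns independent of $n$.

Each coefficient of this system is a non-negative combination of products
$$(n-j)(n-j-1)\cdots(n-j-i+1),\qquad i+j\le d.$$
Such a product counts the choices of $i$ database constants other than the $j$ in the head. So each coefficient is a polynomial in $n$ that is either zero or positive for all $n\ge d$.

Delete the unknowns of value zero and the monomials containing them. Then keep only the unknown of $q(yes)$ and those on which it depends, directly or indirectly. These deletions are the same for all $n\ge d$. The remaining unknowns are finite, because $W_n(q(yes))$ is finite.

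By the Tarski–Seidenberg theorem, the least non-negative real solution of the remaining system is a semialgebraic function of the real parameter $n$. Its domain contains all large integers, and hence a half-line. A semialgebraic function on a half-line is polynomially bounded at infinity [Bochnak et al., 1998, Chapter 2].

*Proof of 2.* Take a deterministic counter machine with an undecidable halting set and a single halting configuration `halt`. Write `init(N)` for its initial configuration on input `N`. Let $B_2$ be:

```
nat(0).       nat(s(N)) | nat(N).
start(0).     start(s(N)) | start(N).
conf(N,0,init(N)) | start(N).
conf(N,s(T),C') | conf(N,T,C).     (one per transition C -> C')
q(N) | nat(N).
q(N) | conf(N,T,halt).
```

All predicates are Boolean and all table entries are $\frac12$. The ancestors of an atom form at most two disjoint chains. The probability that $q(n)$ takes the value *no* is $\frac14$ if the machine halts on $n$, and $\frac12$ otherwise.

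With rational labels, weights can be approximated from below by enumerating refutations. If $M=1$, waiting for this weight to exceed $\frac13$ would semi-decide non-halting, which is impossible.

Now let $S$ be complete, with rational labels. We show that its weights are computable. Consider the finite trees of clauses in which each body atom is matched with a clause for the same predicate, ignoring arguments. For each root predicate, sum the weights of these trees. The sums form the least non-negative solution of a polynomial system with rational coefficients, as for stochastic grammars [Etessami and Yannakakis, 2009]. They are at most 1 by completeness. Being definable in the real field without parameters, they are algebraic, and so computable.

We can thus enumerate trees until the weight of those remaining is below any given bound. Each tree yields at most one refutation of a given ground goal, and unification decides whether it does. So the weights of $S$ are computable, and so are its normalised probabilities. If $S$ translated $B_2$, we could distinguish $\frac14$ from $\frac12$ and decide halting.

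*Proof of 3.* Obtain $B_3$ from $B_2$ by letting the last clause produce *yes* with probability 1. Then *no* is possible for $q(n)$ exactly when the machine does not halt on $n$. Condition (a) fails, and Theorem 1 applies. ∎

**Remark:** Puech and Muggleton tentatively ranked BLPs above SLPs without combining functions. With rational parameters, BLPs and complete SLPs are in fact incomparable. One direction is Theorem 2. For the other, give the label $\frac12$ to each of the clauses
$$s,\qquad s\leftarrow s,s,s,\qquad t(yes)\leftarrow s,\qquad t(no).$$
The weight of $s$ is the least non-negative root of $x=(1+x^3)/2$, namely $(\sqrt5-1)/2$. So $t(no)$ has the irrational probability $1/(1+x)$, which no finite network with rational combined tables can give.

## 5 Conclusion and Further Work

For effective BLPs, the existence of an equivalent pure SLP depends only on which outcomes are possible. These must be semi-decidable and preserved by homomorphisms. When they are, one SLP gives the exact normalised answer for every proper input and all positive priors. Unsafe queries, evidence, combining rules and infinite Herbrand models then require no extension of the formalism.

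Two problems remain. The translation sums infinitely many refutations, and it would be useful to know for which combining rules the sums can be made to converge quickly. Also, while rule tables may contain zeros, the priors of database facts were assumed positive. We have not determined when a single SLP remains correct as these priors reach 0.
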